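# The Optimal Rate of Social Learning under Unknown Dependence

Claude

*Autonomous unpublished manuscript*

***Abstract*—Nodes in a network receive observations governed by one of $M$ hypotheses. Each node knows the distribution of its own observations under each hypothesis, but nobody knows how observations at different nodes depend on one another. Lalitha, Sarwate and Javidi showed that averaging log-beliefs rejects wrong hypotheses exponentially fast in this model, and asked for the optimal exponent. We determine it. We give a local rule whose rejection rate, for every joint law of the observations, is the divergence from that law to the nearest joint law consistent with the wrong hypothesis. No rule, even a centralized one, is faster without being exponentially overconfident. The worst case of this rate has a closed form and is at least the largest local divergence. The same rule attains the minimax exponent of the error probability. It can outperform log-belief averaging and the min-rule by a factor linear in the number of nodes, in both rejection rate and error exponent. No boundedness or moment condition on the likelihood ratios is needed.**

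## I. Introduction

Three friends recommend the same dentist. Have we heard three opinions, or one opinion three times? We may know how reliable each friend is without knowing whether they all read the same review. Treating them as independent risks false confidence, while listening only to the most reliable one wastes information. Sensor networks face the same difficulty: each device can be calibrated in isolation, but the dependence between devices is settled only after deployment.

We study this question in the model of Lalitha, Sarwate and Javidi [1]. Node $j$ observes samples from $f_j(\cdot;\theta^*)$ and knows only its own family $\{f_j(\cdot;\theta)\}$. Simultaneous observations at different nodes may be dependent. Write $D_j=D(f_j(\cdot;\theta^*)\|f_j(\cdot;\theta))$. The main theorem of [1] bounds the decay of the belief in a wrong hypothesis $\theta$ under log-belief averaging in terms of
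$$K(\theta,\theta^*)=\sum_j v_jD_j,$$
where $\mathbf v$ is the stationary distribution of the weight matrix. The bound printed in [1] has a further node-dependent factor. The journal version [2] shows that the exact rate is $K$, so $K$ is our benchmark. Finite-time analyses appear in [3], [4].

Mitra et al. [5] raised the rate to $\max_jD_j$ with a min-rule. For nodes known to be independent, Huang and Wang [6] and Bordignon et al. [7] attain the centralized exponents, including $\sum_jD_j$, by raising local likelihoods to suitable powers. Sub-exponential losses are studied in [6], [8], [9]. Scala et al. [8] point out that a rejection rate alone proves little, since raising beliefs to a power inflates it at will. We therefore compare rejection rates only among rules that are not exponentially overconfident, a class that contains those of [1] and [5]. We also analyze the error probability, which cannot be improved by such inflation.

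This paper finds the optimal rate when the dependence is unknown. If the observation vector has joint law $P$, every node using our rule rejects $\theta$ at a rate $R(\theta,P)$ satisfying
$$R(\theta,P)\ \ge\ J(\theta,\theta^*)\ \ge\ \max_jD_j\ \ge\ K(\theta,\theta^*). \tag{1}$$
Here $J$ is an explicit function of the local distributions and is the minimum of $R$ over $P$. We prove a matching converse for every $P$, and show that the same rule has the optimal worst-case error exponent. The ratio $J/\max_jD_j$ can be linear in the number of nodes, and $R/\sum_jD_j$ can be arbitrarily large with only two nodes.

Several ingredients come from elsewhere. For a single observer who knows the entire null hypothesis, the minimum divergence is a benchmark going back to Hoeffding [10]. Ram and Ramdas [11], [12] show that it is the optimal growth rate of a betting test against a weakly compact null. The duality between bets and divergence is developed in [13], [14], and the averaging of dependent bets in [15]. Our weight update is a network version of Soft-Bayes, due to Orseau et al. [16], with delays handled by interleaving as in [17].

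De Oliveira et al. [18] studied a single decision based on sources with unknown correlation. For two states they showed that the worst case is the Blackwell supremum of the sources (see also [19]), and that each binary comparison should be assigned to the source best at it. Lemma 3 applies their idea to likelihood-ratio thresholds. That tests between convex sets are governed by a closest pair is classical [20]. Our contribution is one rule that attains both centralized limits in a directed network, where no node knows the set of joint laws being tested, together with explicit formulas for the worst-case limits.

*Notation:* We write $[n]=\{1,\dots,n\}$ and $x_+=\max(x,0)$. Logarithms are natural, and $D(\cdot\|\cdot)$ is the Kullback–Leibler divergence. Rates may equal $+\infty$. Terms written $o(t)$ are deterministic.

## II. Problem Statement

There are $n$ nodes and a set $\Theta$ of $M$ hypotheses. Node $i$ hears node $j$ when $W_{ij}>0$. At each time $t=1,2,\dots$ it observes $X_i^{(t)}$ in a standard Borel space $\mathcal X_i$. Let $\mathcal F_t$ be generated by the observation vectors $\mathbf X^{(1)},\dots,\mathbf X^{(t)}$.

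Let $\Pi(\theta)$ be the set of laws on $\prod_i\mathcal X_i$ with marginals $f_1(\cdot;\theta),\dots,f_n(\cdot;\theta)$. In the basic model the vectors $\mathbf X^{(t)}$ are i.i.d. with an unknown law $P\in\Pi(\theta^*)$. We also allow the dependence to change with the past. A law of the observation sequence is *compatible with $\theta$* if the conditional law of $\mathbf X^{(t)}$ given $\mathcal F_{t-1}$ always lies in $\Pi(\theta)$. The set of such laws is $\mathcal P(\theta)$. Under any of them, the observations of each single node are i.i.d.

A learning rule gives node $i$ a belief $q_i^{(t)}$, which is a distribution on $\Theta$ computed from observations up to time $t$.

**Definition 1.** *A rule is* honest *if, for every $i$ and $\theta$,*
$$\sup_{Q\in\Pi(\theta)}\mathbb E_{Q}\big[1/q_i^{(t)}(\theta)\big]\le e^{o(t)}, \tag{2}$$
*where $\mathbb E_Q$ refers to i.i.d. observation vectors with law $Q$.*

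An honest rule gives the truth a belief below $\alpha$ with probability at most $\alpha e^{o(t)}$. A correctly specified Bayesian posterior has this property, with the reciprocal of the prior in place of $e^{o(t)}$.

With positive initial beliefs, the rules of [1] and [5] are honest. In [1], the ratio $q_i^{(t)}(\theta')/q_i^{(t)}(\theta)$ is a bounded factor times a product over time of weighted geometric means of local likelihood ratios. Each such mean has expectation at most one under $\theta$, by the AM–GM inequality. In [5] the normalizing constants are at most one. A belief is therefore at least the minimum of the initial beliefs and all local posteriors so far, which makes the left side of (2) $O(t)$.

### A. Local betting with consensus on payoffs

Node $i$ fixes a countable algebra $\mathcal A_i$ that generates the $\sigma$-algebra of $\mathcal X_i$. We require it to contain the sets $\{\log (df_i(\cdot;\theta')/df_i(\cdot;\theta))>u\}$ for all $\theta,\theta'$ and all rational $u$.

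A *bet against $\theta$* is a nonnegative, rational-valued, $\mathcal A_i$-simple function whose mean under $f_i(\cdot;\theta)$ is at most one. For each $\theta$, node $i$ lists its bets in any order as $g_{i,1},g_{i,2},\dots$.

Let $A=(I+W)/2$. Fix nondecreasing integers $1\le k_m\le m$ that tend to infinity, as slowly as desired. Time is divided into stages $m=2,3,\dots$, and stage $m$ lasts $k_mm^4$ rounds. In a round $t$ of stage $m$, put $k=k_m$ and $\eta=m^{-3}$. Steps 1–3 are run separately for each $\theta$, which we suppress from the notation.

1) Node $i$ computes
$$r_{i,a}^{(t)}=\frac1m+\Big(1-\frac1m\Big)g_{i,a}\big(X_i^{(t)}\big),\qquad b_i^{(t)}=\sum_{a=1}^m w_{i,a}^{(t)}r_{i,a}^{(t)}.$$
In the first $k$ rounds of the stage, $w_{i,a}^{(t)}=1/m$.

2) The nodes run $k$ steps of linear consensus on these payoffs, one step in each of rounds $t,\dots,t+k-1$. Node $i$ then holds
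$$S_i^{(t)}=\sum_j(A^k)_{ij}\,b_j^{(t)}.$$

3) If round $t+k$ lies in the same stage, its weights are
$$w_{i,a}^{(t+k)}=w_{i,a}^{(t)}\Big(1-\eta+\eta\,\frac{r_{i,a}^{(t)}}{S_i^{(t)}}\Big). \tag{3}$$

4) Let $\tau(t)$ be the last round whose consensus has finished by the end of round $t$. Node $i$ sets
$$Z_i^{(t)}(\theta)=\prod_{s\le\tau(t)}S_i^{(s)}(\theta),\qquad q_i^{(t)}(\theta)\propto\frac1{1+Z_i^{(t)}(\theta)}. \tag{4}$$

We think of $Z_i^{(t)}(\theta)$ as the evidence against $\theta$. Since round $t$ lies in a stage $m=O(t^{1/5})$, we have $\tau(t)/t\to1$.

Each node broadcasts at most $Mk_m$ numbers per round. It uses only the clock, its own row of $W$, and its own distributions. It needs no identifier and no knowledge of $n$, of $\mathbf v$, or of any other node's observation model.

### B. Mathematical Assumptions

**Assumption 1.** *$W$ is row-stochastic and its directed graph is strongly connected.*

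**Assumption 2.** *For each $\theta\ne\theta^*$, some node has $f_j(\cdot;\theta)\ne f_j(\cdot;\theta^*)$.*

These are Assumptions 1 and 3 of [1]. The second serves only to make the rates positive. We drop the assumption in [1] that likelihood ratios are bounded, and we do not need common supports. Three standard facts will be used.

**Fact 1** (Perron–Frobenius). *Under Assumption 1, $W$ has a unique stationary distribution $\mathbf v$. Its entries are positive, and $(A^k)_{ij}=v_j+O(\zeta^k)$ for some $\zeta\in(0,1)$.*

**Fact 2** (Blackwell [21], [22]). *Let $(P,Q)$ and $(P',Q')$ be pairs of laws on standard Borel spaces. If $\int\min(dP,\gamma\,dQ)\le\int\min(dP',\gamma\,dQ')$ for all $\gamma>0$, then a single Markov kernel maps $P$ to $P'$ and $Q$ to $Q'$.*

**Fact 3** (Chernoff [23]). *For testing $P$ against $Q$ from $t$ i.i.d. samples, the least possible sum of the two error probabilities has exponent $-\log\inf_{0<\lambda<1}\int dP^\lambda dQ^{1-\lambda}$.*

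## III. Analysis

Fix $\theta\ne\theta^*$, and write $P_j=f_j(\cdot;\theta^*)$ and $Q_j=f_j(\cdot;\theta)$. Define
$$R(\theta,P)=\inf_{Q\in\Pi(\theta)}D(P\|Q).$$
For $\gamma>0$, let
$$\psi_j(\gamma)=\int\min(dP_j,\gamma\,dQ_j),\qquad \psi(\gamma)=\min_j\psi_j(\gamma).$$
Thus $\psi_j(\gamma)$ is the least weighted error of a one-sample test at node $j$. Set
$$J(\theta,\theta^*)=\int_0^\infty\big(\min(1,\gamma)-\psi(\gamma)\big)\frac{d\gamma}{\gamma}, \tag{5}$$
$$C(\theta,\theta^*)=-\log\inf_{0<\lambda<1}\rho(\lambda),\qquad \rho(\lambda)=\lambda(1-\lambda)\int_0^\infty\psi(\gamma)\,\gamma^{\lambda-2}\,d\gamma. \tag{6}$$

**Theorem 1.** *Under Assumption 1, the rule of Section II-A is honest. For every node $i$ and every $\theta\neq\theta^*$, the following hold.*

*1) If the observation vectors are i.i.d. with any law $P\in\Pi(\theta^*)$, then*
$$\lim_{t\to\infty}\frac1t\log q_i^{(t)}(\theta)=-R(\theta,P)\quad a.s.$$

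*2) Under every law in $\mathcal P(\theta^*)$,*
$$\limsup_{t\to\infty}\frac1t\log q_i^{(t)}(\theta)\le-J(\theta,\theta^*)\quad a.s.$$

*3) The probability of preferring $\theta$ to the truth satisfies*
$$\limsup_{t\to\infty}\frac1t\log\sup_{\mathbb P\in\mathcal P(\theta^*)}\mathbb P\big(q_i^{(t)}(\theta)\ge q_i^{(t)}(\theta^*)\big)\le-C(\theta,\theta^*).$$

*4) We have $J(\theta,\theta^*)=\min_{P\in\Pi(\theta^*)}R(\theta,P)$, and (1) holds. If all $D_j$ are finite, then $J>\max_jD_j$ unless $\psi_j\equiv\psi$ for some node $j$. Under Assumption 2, both $J$ and $C$ are positive.*

*Proof:* Let $\mathcal G(\theta)$ be the set of functions
$$G(\mathbf x)=\sum_jh_j(x_j),\qquad h_j\ge0\ \text{ and $\mathcal A_j$-simple},\qquad \sum_j\int h_j\,df_j(\cdot;\theta)\le1.$$
Each has mean at most one under every law in $\Pi(\theta)$. The appendix shows that the network does asymptotically as well as any fixed $G\in\mathcal G(\theta)$ (Lemma 1), and that these additive bets suffice to reach $R$, $J$ and $C$ (Lemmas 2 and 3).

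From (4),
$$\frac1{q_i^{(t)}(\theta^*)}\le M\big(1+Z_i^{(t)}(\theta^*)\big),\qquad q_i^{(t)}(\theta)\le\frac{1+Z_i^{(t)}(\theta^*)}{Z_i^{(t)}(\theta)}. \tag{7}$$
Since $\theta^*$ is arbitrary, the first inequality and Lemma 1(a) give honesty.

Lemma 1(a), Markov's inequality and the Borel–Cantelli lemma also give
$$\tfrac1t\log\big(1+Z_i^{(t)}(\theta^*)\big)\to0\quad a.s.$$
under every law in $\mathcal P(\theta^*)$. Combining this with (7) and Lemma 1(b), we get for each $G\in\mathcal G(\theta)$
$$\liminf_{t\to\infty}\ -\frac1t\log q_i^{(t)}(\theta)\ \ge\ \liminf_{t\to\infty}\frac1t\sum_{s\le\tau(t)}\log G(\mathbf X^{(s)})\quad a.s. \tag{8}$$

For part 1, the right side of (8) equals $\mathbb E_P\log G$ by the strong law, since $\log G$ is bounded above. By Lemma 2, this approaches $R(\theta,P)$ along a sequence of choices of $G$. The reverse inequality follows from honesty and part 1 of Theorem 2, which is proved independently below.

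For part 2, fix $J'<J$ and take $G$ and $\varphi_1,\dots,\varphi_n$ from Lemma 3(b). The strong law applies to each sequence $\varphi_j(X_j^{(s)})$ separately, so the right side of (8) is at least $J'$. Now let $J'\uparrow J$ along a sequence.

For part 3, fix $C'<C$ and take $\lambda$, $G$ and $G^*$ from Lemma 3(c). Apply Lemma 1(b) to both hypotheses. For every observation sequence,
$$(1-\lambda)\log Z_i^{(t)}(\theta)+\lambda\log Z_i^{(t)}(\theta^*)\ \ge\ C't-o(t).$$
If $q_i^{(t)}(\theta)\ge q_i^{(t)}(\theta^*)$, then $Z_i^{(t)}(\theta^*)\ge Z_i^{(t)}(\theta)$, and hence $\log Z_i^{(t)}(\theta^*)\ge C't-o(t)$. By Lemma 1(a) and Markov's inequality, this has probability at most $e^{-C't+o(t)}$, uniformly over $\mathcal P(\theta^*)$. Let $C'\uparrow C$.

For part 4, Lemmas 2 and 3(b) give $R(\theta,P)\ge J$ for every $P\in\Pi(\theta^*)$, and Lemma 3(a) gives equality at $P^\dagger$. By identity (13) in the appendix, $D_j$ is the integral (5) with $\psi_j$ in place of $\psi$. This proves (1). The statement on strictness follows because the curves are continuous. Under Assumption 2 we have $\psi(1)<1$, so $J>0$ and $\rho(\lambda)<1$. ∎

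The next theorem shows that these exponents cannot be improved.

**Theorem 2.** *Consider any rule, possibly randomized, with access to all observations and all local distributions.*

*1) If the rule is honest, then for i.i.d. observation vectors with any law $P\in\Pi(\theta^*)$,*
$$\liminf_{t\to\infty}\frac1t\log q_i^{(t)}(\theta)\ge-R(\theta,P)\quad a.s.$$

*2) Whether or not the rule is honest, its decisions $\hat\theta^{(t)}$ satisfy*
$$\liminf_{t\to\infty}\frac1t\log\max_{\theta^*}\sup_{P\in\Pi(\theta^*)}\mathbb P_P\big(\hat\theta^{(t)}\ne\theta^*\big)\ge-\min_{\theta\ne\theta'}C(\theta,\theta').$$

*Proof:* For part 1 we may assume $R(\theta,P)<\infty$. Take $Q\in\Pi(\theta)$ with $D(P\|Q)<\infty$, and put $\Lambda_t=\prod_{s\le t}\frac{dP}{dQ}(\mathbf X^{(s)})$. A change of measure gives
$$\mathbb E_P\bigg[\frac1{\Lambda_t\,q_i^{(t)}(\theta)}\bigg]\le\mathbb E_Q\bigg[\frac1{q_i^{(t)}(\theta)}\bigg]\le e^{o(t)}.$$
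By Markov's inequality and Borel–Cantelli, for each $\epsilon>0$ we almost surely have $q_i^{(t)}(\theta)\ge e^{-\epsilon t}/\Lambda_t$ for all large $t$. The strong law gives $t^{-1}\log\Lambda_t\to D(P\|Q)$. Let $\epsilon\to0$ and $D(P\|Q)\to R(\theta,P)$ along sequences.

For part 2, take a pair of hypotheses minimizing $C$ and apply Fact 3 to the laws $P^\dagger,Q^\dagger$ of Lemma 3(a). ∎

By part 3 of Theorem 1 and a union bound, every node attains the exponent in part 2 of Theorem 2 by choosing the hypothesis with the largest belief.

Known independence can also be used optimally.

**Corollary 1.** *Suppose the nodes form $p$ groups known to be independent under every hypothesis, and each node knows $p$ and its own group. Require (2) only for laws with this product structure. For i.i.d. observation vectors with law $P^{[1]}\otimes\cdots\otimes P^{[p]}$, the optimal rejection rate is $\sum_cR(\theta,P^{[c]})$, each term being computed within its group. One local rule attains this rate for all such laws.*

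*Proof:* Run one copy of steps 1–3 for each group, in which nodes outside the group treat their observations as constant. In (4), use the product of the $p$ evidence processes. These processes are independent, so their means multiply and the rule is honest. The growth bounds from Lemmas 1(b) and 2 add, and the argument for (8) gives the stated rate. For the converse, repeat the proof of Theorem 2 with $Q$ a product over the groups. ∎

With singleton groups this recovers the rate $\sum_jD_j$ of [6], [7].

## IV. Examples

### A. Two nodes can learn faster than the better one

Take the two-node example of [1] with $\theta^*=\theta_1$ and $\theta=\theta_4$. Here $(P_1,Q_1)=(\mathsf{Ber}(\frac34),\mathsf{Ber}(\frac13))$, $(P_2,Q_2)=(\mathsf{Ber}(\frac23),\mathsf{Ber}(\frac14))$ and $\mathbf v=(\frac12,\frac12)$. Then
$$\psi(\gamma)=\min\big\{\gamma,\ \tfrac14+\tfrac\gamma3,\ \tfrac13+\tfrac\gamma4,\ 1\big\}.$$
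Log-belief averaging has rate $K\approx0.373$, and $\max_jD_j\approx0.384$. Our rate is at least $J=\frac5{12}\log\frac83\approx0.409$, whatever the dependence.

For a particular joint law the gain can be unbounded. Suppose that under $\theta^*$ both nodes see the same fair coin. Under $\theta$, let the marginals be $\mathsf{Ber}(\frac12+\epsilon)$ and $\mathsf{Ber}(\frac12)$, so that node 2 is useless alone. Every $Q\in\Pi(\theta)$ has $Q(1,1)\le\frac12$ and $Q(0,0)\le\frac12-\epsilon$, and one coupling attains both bounds. Therefore
$$R(\theta,P)=-\tfrac12\log(1-2\epsilon)\sim\epsilon,\qquad D_1+D_2=-\tfrac12\log(1-4\epsilon^2)\sim2\epsilon^2.$$
The rule exceeds even the sum of the local divergences by a factor of order $1/\epsilon$, although neither node is told that the observations are dependent.

### B. The gain can be linear in the size of the network

In this example each node sees one shared source and one source of its own. Let $\Theta=\{+,-\}$ and fix $n$. For small $\delta>0$ and $l=0,\dots,n$, put
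$$\delta_l=\delta^{l+1},\qquad c=\frac{\delta_n^2}{n+1},\qquad p_l=\frac c{\delta_l^2}.$$
In each round, under hypothesis $\pm$, a signal $(l,\sigma)$ with $\sigma\in\{-1,1\}$ is drawn with probability $p_l(1\pm\sigma\delta_l)/2$. With the remaining probability nothing is drawn. Node $j$ sees the signal if $l\in\{0,j\}$ and sees a blank otherwise. Let $P$ be the joint law under $\theta^*=+$. Below, $o(1)$ refers to $\delta\to0$.

Source $l$ carries divergence
$$d_l=p_l\delta_l\log\frac{1+\delta_l}{1-\delta_l}=(2+o(1))c.$$
Thus $D_j=d_0+d_j=(4+o(1))c$. Also $d_0>d_j$ for $j\geq1$, since $x^{-1}\log\frac{1+x}{1-x}$ is increasing.

With $y=(\gamma-1)/(\gamma+1)$, direct calculation gives
$$\min(1,\gamma)-\psi_j(\gamma)=\frac{p_0(\delta_0-|y|)_++p_j(\delta_j-|y|)_+}{1-y}.$$
These functions vanish unless $|y|<\delta$, where $\gamma=1+o(1)$ and $d\gamma=(2+o(1))\,dy$. The sets $\{\delta\delta_l<|y|<\delta_l\}$ are disjoint, and $p_l(\delta_l-|y|)$ has integral $c(1-\delta)^2$ over the $l$-th of them. Hence
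$$J\ge(2-o(1))(n+1)c,$$
$$C\ge1-\rho(\tfrac12)=\frac14\int_0^\infty\frac{\min(1,\gamma)-\psi(\gamma)}{\gamma^{3/2}}\,d\gamma\ge\big(\tfrac12-o(1)\big)(n+1)c.$$
Our rejection rate is therefore at least $(n+1)/2-o(1)$ times both $K$ and $\max_jD_j$.

The error probabilities are separated as well. Let $P'$ be $P$ with the bias of source $0$ reversed, so that $D(P'\|P)=d_0$. Under $P'$, every node's log-likelihood ratio for $+$ against $-$ has negative mean $d_j-d_0$. The earlier rules then choose $-$ with probability tending to one:

- For log-belief averaging, with any $W$ and any positive powers on the local likelihoods, the log-belief ratio has mean at most a negative multiple of $t$ for large $t$, and variance $O(t)$.
- For the min-rule, every local posterior concentrates on $-$. Beliefs in $-$ then stay bounded away from zero, by the bound noted after Definition 1, and beliefs in $+$ vanish.

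Let $E_t$ be the event of choosing $-$. Data processing gives
$$td_0\ge\mathbb P_{P'}(E_t)\log\frac1{\mathbb P_P(E_t)}-\log2.$$
So under $P$ the rules of [1], [5], [6], [7] have error exponent at most $d_0$. Ours is larger by a factor of at least $(n+1)/4-o(1)$. This comparison does not use Definition 1.

## V. Discussion and Future Work

Theorems 1 and 2 answer the question about the optimal exponent raised in [1]. The answer does not depend on the network, and its worst case depends on the local error curves rather than on the local divergences alone. Each $D_j$ is the integral of $(\min(1,\gamma)-\psi_j(\gamma))/\gamma$. Log-belief averaging obtains a weighted average of these integrals, and the min-rule guarantees the largest. The optimal guarantee is the integral of the pointwise maximum. In particular $J\le\sum_jD_j\le n\max_jD_j$, so the gain in guaranteed rate in Section IV-B has the largest possible order.

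When the nodes are known to be independent, the rate $\sum_jD_j$ is already optimal, and Corollary 1 only matches it. When they merely happen to be independent, $R(\theta,P)\le\sum_jD_j$. Theorem 2 shows that any gap between the two is unavoidable for an honest rule.

Our messages grow in length, though arbitrarily slowly, whereas those of [1] contain $M$ numbers. We do not know whether a comparably simple rule without identifiers can attain $R$ with messages of fixed length. The results are also asymptotic. Their $o(t)$ terms depend on the mixing of $W$ and on how early good bets appear in the nodes' lists, and sharp finite-time bounds remain open.

## Appendix

**Lemma 1.** *Fix a node $i$ and a hypothesis $\theta$.*

*(a) $\sup_{\mathbb P\in\mathcal P(\theta)}\mathbb E\,Z_i^{(t)}(\theta)\le e^{o(t)}$. If $k_m/\log m\to\infty$, the bound can be taken constant in $t$.*

*(b) For each $G\in\mathcal G(\theta)$, uniformly over all observation sequences,*
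$$\log Z_i^{(t)}(\theta)\ge\sum_{s\le\tau(t)}\log G(\mathbf X^{(s)})-o(t).$$

*Proof.* In any fixed finite number of rounds, the values $S_j^{(t)}$ lie between deterministic positive constants. This follows by induction, because each bet is bounded, $r_{j,a}^{(t)}\ge1/m$ and $\eta<1$. Finitely many stages therefore affect both claims only through constants.

By Fact 1, for all large $m$ there is $\kappa=\kappa_m\in[1,2]$ with $\log\kappa_m=O(\zeta^{k_m})$ such that $v_l/\kappa\le(A^{k_m})_{jl}\le\kappa v_l$ for all $j,l$. In such a stage, put $\bar S^{(t)}=\sum_jv_jb_j^{(t)}$. Then
$$\bar S^{(t)}/\kappa\le S_j^{(t)}\le\kappa\bar S^{(t)}\quad\text{for all }j. \tag{9}$$

Consider the total weight $\mu^{(t)}=\sum_jv_j\sum_aw_{j,a}^{(t)}$, which equals one in the first $k$ rounds of the stage. By (3),
$$\mu^{(t+k)}=(1-\eta)\mu^{(t)}+\eta\sum_j\frac{v_jb_j^{(t)}}{S_j^{(t)}}.$$
By (9), the last sum lies in $[1/\kappa,\kappa]$. Induction gives
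$$1/\kappa\le\mu^{(t)}\le\kappa. \tag{10}$$
So the total weight stays near one, although no node can compute it. The same bound holds for the unused weights obtained by applying (3) in the last $k$ rounds of the stage.

(a) The weights of round $t$ are $\mathcal F_{t-1}$-measurable, and $\mathbb E[r_{j,a}^{(t)}\mid\mathcal F_{t-1}]\le1$ under any compatible law. By (9) and (10),
$$\mathbb E\big[S_i^{(t)}\mid\mathcal F_{t-1}\big]\le\kappa\mu^{(t)}\le\kappa_m^2.$$
Iterating this bound proves the first claim, since $\kappa_m\to1$. If $k_m/\log m\to\infty$, then $\sum_mk_mm^4\log\kappa_m<\infty$, which proves the second.

(b) First let $G(\mathbf x)=\sum_j\beta_jg_{j,a_j}(x_j)$ for a probability vector $\boldsymbol\beta$. Let $B\ge1$ bound these $n$ bets, and consider large stages with $m\ge\max_ja_j$. Put $y_j^{(s)}=r_{j,a_j}^{(s)}/S_j^{(s)}$. Since $\bar S^{(s)}\ge\mu^{(s)}/m$, (9) and (10) give $S_j^{(s)}\ge1/(4m)$. Hence $0\le y_j^{(s)}\le4Bm$.

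Split the stage into its $k$ residue classes modulo $k$, each of which has $m^4$ rounds. Let $I$ be an initial segment of one class. The weight $w_{j,a_j}$ starts at $1/m$, and by (10) it never exceeds $2/v_j$. Telescoping (3) gives
$$\sum_{s\in I}\log\big(1+\eta(y_j^{(s)}-1)\big)\le\log(2m/v_j).$$
Since $\log(1+x)\ge x-x^2$ for $x\ge-\frac12$,
$$\sum_{s\in I}\big(y_j^{(s)}-1\big)\le m^3\log(2m/v_j)+16B^2m^3. \tag{11}$$

By (9), $S_j^{(s)}\le\kappa^2S_i^{(s)}$, so
$$\sum_j\beta_jy_j^{(s)}\ge\frac{(1-1/m)\,G(\mathbf X^{(s)})}{\kappa^2S_i^{(s)}}.$$
Using $\log x\le x-1$, we get
$$\log G(\mathbf X^{(s)})-\log S_i^{(s)}\le\sum_j\beta_j\big(y_j^{(s)}-1\big)+\log\frac{\kappa_m^2}{1-1/m}. \tag{12}$$

Sum (12) over $s\le\tau(t)$. The last term tends to zero, so it contributes $o(t)$. By (11), the first term contributes at most $O(k_mm^3\log m)$ in stage $m$. For a completed stage this is a vanishing fraction of its length. For the current stage it is $O(m^4\log m)=o(t)$, because $m=O(t^{1/5})$. This proves (b) for such $G$.

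Now let $G=\sum_jh_j$ be any member of $\mathcal G(\theta)$, and fix $c\in(0,1)$. Choose a positive probability vector with $\beta_j\ge c\int h_j\,df_j(\cdot;\theta)$. Rounding to rationals gives bets with
$$c^2h_j/\beta_j\le g_{j,a_j}\le c\,h_j/\beta_j.$$
Then $\sum_j\beta_jg_{j,a_j}\ge c^2G$, so (b) holds with an extra loss of at most $2t\log(1/c)$. Since $c$ is arbitrarily close to one, the claim follows. ∎

**Lemma 2.** *For every $P\in\Pi(\theta^*)$, $\ \sup_{G\in\mathcal G(\theta)}\mathbb E_P\log G=R(\theta,P)$.*

*Proof.* For $G\in\mathcal G(\theta)$ and $Q\in\Pi(\theta)$ we have $\mathbb E_QG\le1$. Jensen's inequality then gives $\mathbb E_P\log G\le D(P\|Q)$. It remains to prove the reverse inequality.

Suppose first that the alphabets are finite and each $\mathcal A_j$ contains all subsets. If some $P_j$ charges a letter $x$ with $Q_j(x)=0$, then the functions $G=1+N\mathbf 1\{x_j=x\}$ make the supremum infinite.

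Otherwise the product coupling has finite divergence, so a minimizer $\hat Q\in\Pi(\theta)$ of $D(P\|\cdot)$ is positive on the support of $P$. Let $\phi=P/\hat Q$ on that support and $\phi=0$ elsewhere. The derivative of the divergence along the segment from $\hat Q$ to any $Q\in\Pi(\theta)$ is $1-\mathbb E_Q\phi$ at $\hat Q$, and it must be nonnegative. Thus $\max_{Q\in\Pi(\theta)}\mathbb E_Q\phi\le1$.

Linear programming duality now gives real functions $h_j$ with
$$\sum_jh_j(x_j)\ge\phi(\mathbf x)\ \text{ for all }\mathbf x,\qquad\sum_j\int h_j\,dQ_j\le1.$$
Since $\phi\ge0$, we have $\sum_j\min h_j\ge0$. Adding constants that sum to zero makes every $h_j$ nonnegative. Then $G=\sum_jh_j$ lies in $\mathcal G(\theta)$, and $\mathbb E_P\log G\ge\mathbb E_P\log\phi=R(\theta,P)$.

In general, enumerate $\mathcal A_j$. The indicators of its members identify $\mathcal X_j$ with a Borel subset of $\{0,1\}^{\mathbb N}$. Under this identification, $\Pi(\theta)$ is the set of couplings of fixed marginals on a compact metric space, so it is weakly compact.

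Let $D^{N}(Q)$ be the divergence between $P$ and $Q$ restricted to the first $N$ digits of every coordinate. It is lower semicontinuous in $Q$ and increases to $D(P\|Q)$. Put $R_N=\min_{Q\in\Pi(\theta)}D^N(Q)$ and $\bar R=\sup_NR_N$. The sets $\{Q:D^N(Q)\le\bar R\}$ are nested, nonempty and compact. A common point shows that $R(\theta,P)\le\bar R$.

Every coupling of the truncated marginals extends to a member of $\Pi(\theta)$, by drawing the coordinates independently within their cells. The finite case therefore gives $\sup_G\mathbb E_P\log G\ge R_N$ for every $N$. ∎

**Lemma 3.** *Fix $\theta\ne\theta^*$, and let $J$, $\rho$ and $C$ be as in (5) and (6).*

*(a) There are $P^\dagger\in\Pi(\theta^*)$ and $Q^\dagger\in\Pi(\theta)$ with $D(P^\dagger\|Q^\dagger)\le J$ and $\int(dP^\dagger)^\lambda(dQ^\dagger)^{1-\lambda}\ge\rho(\lambda)$ for all $\lambda\in(0,1)$.*

*(b) For each $J'<J$ there are $G\in\mathcal G(\theta)$ and bounded measurable $\varphi_j$ with $\log G(\mathbf x)\ge\sum_j\varphi_j(x_j)$ for all $\mathbf x$ and $\sum_j\int\varphi_j\,dP_j\ge J'$.*

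*(c) For each $C'<C$ there are $\lambda\in(0,1)$, $G\in\mathcal G(\theta)$ and $G^*\in\mathcal G(\theta^*)$ with $(1-\lambda)\log G(\mathbf x)+\lambda\log G^*(\mathbf x)\ge C'$ for all $\mathbf x$.*

*Proof.* Any pair of laws with error curve $\chi(\gamma)=\int\min(dP,\gamma\,dQ)$ satisfies
$$D(P\|Q)=\int_0^\infty\frac{\min(1,\gamma)-\chi(\gamma)}\gamma\,d\gamma,\qquad\int dP^\lambda dQ^{1-\lambda}=\lambda(1-\lambda)\int_0^\infty\chi(\gamma)\gamma^{\lambda-2}d\gamma. \tag{13}$$
To see this, let $L$ be the density of the absolutely continuous part of $P$, so that $\chi(\gamma)=\mathbb E_Q\min(L,\gamma)$. If $\mathbb E_QL<1$, both sides of the first identity are infinite. In all other cases, take $Q$-expectations in
$$L\log L-L+1=\int_0^1\frac{(\gamma-L)_+}\gamma d\gamma+\int_1^\infty\frac{(L-\gamma)_+}\gamma d\gamma,$$
$$L^\lambda=\lambda(1-\lambda)\int_0^\infty\min(L,\gamma)\,\gamma^{\lambda-2}d\gamma.$$

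*A pair with error curve $\psi$.* The function $\psi$ is concave and nondecreasing, with $0\le\psi(\gamma)\le\min(1,\gamma)$. Its right derivative is therefore the tail function $Q^\circ(L>\gamma)$ of a law $Q^\circ$ on $[0,\infty)$. This law satisfies $\mathbb E_{Q^\circ}\min(L,\gamma)=\psi(\gamma)$ and $\mathbb E_{Q^\circ}L\le1$.

Let $P^\circ$ have density $L$ with respect to $Q^\circ$ on $[0,\infty)$, and place its remaining mass at $\infty$. The pair $(P^\circ,Q^\circ)$ has log-likelihood ratio $\ell=\log L$ and error curve $\psi$. By (13),
$$\mathbb E_{P^\circ}\ell=J,\qquad\mathbb E_{Q^\circ}e^{\lambda\ell}=\mathbb E_{P^\circ}e^{-(1-\lambda)\ell}=\rho(\lambda)\quad(0<\lambda<1). \tag{14}$$

Since $\psi\le\psi_j$, Fact 2 gives a kernel mapping $(P^\circ,Q^\circ)$ to $(P_j,Q_j)$ for each $j$. Apply these $n$ kernels independently to the same input, and call the resulting joint laws $P^\dagger$ and $Q^\dagger$. Data processing proves (a).

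*One node for each threshold.* Let $\ell_j=\log(dP_j/dQ_j)\in[-\infty,\infty]$. For real $u$, choose $j=j(u)$ with $\psi_j(e^u)=\psi(e^u)$. The affine function
$$\gamma\mapsto P_j(\ell_j\le u)+\gamma\,Q_j(\ell_j>u)$$
lies above $\psi_j\ge\psi$ and touches $\psi$ at $e^u$. Its slope therefore lies between the one-sided derivatives of $\psi$ there, which are $Q^\circ(\ell>u)$ and $Q^\circ(\ell\ge u)$. Since also $\psi(e^u)=P^\circ(\ell\le u)+e^uQ^\circ(\ell>u)$, we obtain
$$Q_j(\ell_j>u)\le Q^\circ(\ell\ge u),\qquad P_j(\ell_j\le u)\le P^\circ(\ell\le u). \tag{15}$$

Fix an integer $B\ge1$, and put $N=2B^2$ and $u_p=-B+p/B$ for $0\le p\le N$. Define
$$z_p(\mathbf x)=\mathbf 1\big\{\ell_{j(u_p)}(x_{j(u_p)})>u_p\big\},\qquad T(\mathbf x)=-B+\frac1B\sum_{p=1}^Nz_p(\mathbf x).$$
For $0<\lambda\le1$, we claim that
$$e^{\lambda T}\le H_\lambda:=e^{\lambda u_0}+\sum_{p=1}^Nz_p\big(e^{\lambda u_p}-e^{\lambda u_{p-1}}\big), \tag{16}$$
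$$e^{-\lambda T}\le H^*_\lambda:=e^{-\lambda u_N}+\sum_{p=1}^N(1-z_p)\big(e^{-\lambda u_{p-1}}-e^{-\lambda u_p}\big). \tag{17}$$
Suppose exactly $d$ of the $z_p$ equal one, so that $T=u_d$. The left side of (16) is $e^{\lambda u_0}$ plus the $d$ smallest increments, while the right side uses some $d$ increments. The same argument with $N-d$ increments proves (17).

Both $H_\lambda$ and $H^*_\lambda$ are sums of nonnegative $\mathcal A_j$-simple functions of single coordinates, so their means depend only on the marginals. Let $\ell_B$ be $\ell$ clipped to $[-B,B]$. Insert (15) and sum the telescoping series. For all $Q\in\Pi(\theta)$ and $P\in\Pi(\theta^*)$, this gives
$$\mathbb E_QH_\lambda\le\alpha_B(\lambda):=\mathbb E_{Q^\circ}e^{\lambda\ell_B},$$
$$\mathbb E_PH^*_\lambda\le\alpha^*_B(\lambda):=e^{\lambda/B}\,\mathbb E_{P^\circ}e^{-\lambda\ell_B},$$
$$\mathbb E_PT\ge\mathbb E_{P^\circ}\ell_B-1/B.$$
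Thus $H_\lambda/\alpha_B(\lambda)\in\mathcal G(\theta)$ and $H^*_\lambda/\alpha^*_B(\lambda)\in\mathcal G(\theta^*)$.

Now let $B\to\infty$. The function $1+e^\ell$ is $Q^\circ$-integrable and $1+e^{-\ell}$ is $P^\circ$-integrable. Dominated convergence and (14) give
$$\lim_B\alpha_B(1)\le1,\qquad\lim_B\alpha_B(\lambda)=\lim_B\alpha^*_B(1-\lambda)=\rho(\lambda)\quad(0<\lambda<1).$$
The negative part of $\ell$ is $P^\circ$-integrable, so monotone convergence gives $\mathbb E_{P^\circ}\ell_B\to J$.

For (b), take $G=H_1/\alpha_B(1)$. By (16), $\log G\ge T-\log\alpha_B(1)$. The right side is a sum of bounded functions of single coordinates, and its mean under $\theta^*$ exceeds $J'$ for large $B$.

For (c), choose $\lambda$ with $-\log\rho(\lambda)>C'$, and take $G=H_\lambda/\alpha_B(\lambda)$ and $G^*=H^*_{1-\lambda}/\alpha^*_B(1-\lambda)$. When (16) and (17) are combined, the terms in $T$ cancel:
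$$(1-\lambda)\log G+\lambda\log G^*\ge-(1-\lambda)\log\alpha_B(\lambda)-\lambda\log\alpha^*_B(1-\lambda).$$
The right side tends to $-\log\rho(\lambda)$, so it exceeds $C'$ for large $B$. ∎
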